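# A Data-Rate Theorem for Local Tracking Control of Nonlinear Networked and Quantized Control Systems with Distributed Error Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the bit rate that a nonlinear plant needs in order to track a compact class of reference trajectories, locally and exponentially, over a shared broadcast network. The network has time-varying transmission intervals, delays and packet dropouts. It carries both the feedback and the feedforward input, which is built from finitely many primitives and is known with a bounded preview. Each sensor node may measure only a part of the tracking error, and no node needs to know the reference state. We prove that the rate must be at least a topological pressure: the maximum, over invariant measures, of the feedforward entropy plus the sum of the positive Lyapunov exponents. Every larger rate suffices, for any finite delay bound, if the linearized error dynamics is controllable, jointly observable, and predictable from a finite measurement window. Predictability is proved for all real-analytic plants with an analytic periodic feedforward input. It cannot be dropped: we construct a smooth plant for which no rate suffices once the delay bound exceeds a fixed value.

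## I. Introduction

A shared digital network affects a control loop through variable transmission intervals, delays, quantization, packet dropouts and scheduling. For nonlinear networked and quantized control systems (NQCSs), these effects are usually analyzed by emulation [1], [2]. A controller is designed without the network, and Lyapunov functions then give bounds on the maximally allowable transmission interval (MATI) and the maximally allowable delay (MAD).

Tracking is less well understood than stabilization. Following [3], [4], Ren and Xiong [5] treated nonlinear tracking with all five effects. In their architecture the feedforward input crosses the network, and the feedback uses only the difference between the plant and reference outputs. They obtained a sufficient tradeoff between the MATI and the MAD, with a residual error due to the feedforward input. Sufficient bit rates are also known for tracking a remote exosystem [6]. For Lurie systems, Fradkov, Andrievsky and Evans [7] achieved exponential synchronization from the quantized output error at sufficiently high rates, and left optimal coding, delays and dropouts for later work. None of these results identifies the networks over which tracking is possible.

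Exact thresholds are known for related problems. They include local stabilization of an equilibrium [8], stabilization of linear time-invariant plants with several sensors [9], [10], and synchronization of circle maps with linear error dynamics [11]. Restoration entropy gives the threshold for observing a nonlinear system through one full-state sensor [12], [13]. Pressure has been used for stabilization to a hyperbolic set [14]. In the threshold results, the decoder knows the local linear dynamics, or obtains it from its state estimate. In the architecture of [5] it does not. That dynamics depends on an unmeasured and possibly chaotic reference state, and each sensor sees only a part of it.

Our first contribution is a data-rate theorem for this information structure. Let packets carry $b$ bits, let at most $\aleph$ successive packets be lost, and let $h_{\rm mati}$ bound the transmission intervals. Local exponential tracking requires

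$$
\frac{b}{(\aleph+1)h_{\rm mati}}\ \ge\ \mathcal P:=\max_{\nu}\{h(\pi\nu)+\chi(\nu)\}.
$$

Here $\nu$ ranges over the invariant measures of the reference class, $h(\pi\nu)$ is the entropy of the feedforward input, and $\chi(\nu)$ is the sum of the positive Lyapunov exponents. Under controllability, joint observability and predictability, the strict inequality is sufficient on a broadcast network with bounded feedforward preview. Under these assumptions the threshold is therefore independent of the delay bound, of the division of the outputs among the nodes, and of whether the reference state is known.

Our second contribution is the distributed coding method that reaches the threshold. The sensors first find a time scale on which their separate views can be combined into diagonal coordinates. This adapts the idea of coarse differentiation [15]. They then compute the control by a quantized form of iterative refinement [16], combined with zooming [17].

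Our third contribution concerns predictability. We prove it for every analytic plant with an analytic periodic feedforward input. This gives the exact local rate for synchronization from error measurements, for analytic systems with controllable and observable linearizations. We also show that this conclusion fails for smooth plants.

Unlike [5], we design the controller and the protocol together, and our results are local in the initial tracking error.

Section II collects preliminaries. Section III formulates the problem, and Section IV develops the error model. The main results are proved in Section V. Section VI studies predictability. Examples and conclusions follow in Sections VII and VIII.

## II. Preliminaries

Logarithms are to base 2, $\mathbb N=\{0,1,\dots\}$, and $a^+=\max\{a,0\}$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ is the induced norm. A matrix $X$ has singular values $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ and pseudoinverse $X^\dagger$. Its rows with indices in $I$ form the matrix $X^I$. For square $X$, put $\varphi(X)=\sum_i(\log\sigma_i(X))^+$. Since $2^{\varphi(X)}$ is the norm of $X$ on the exterior algebra,

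$$
\varphi(XY)\le\varphi(X)+\varphi(Y).\tag{1}
$$

Let $\mathcal A$ be a finite alphabet and $\vartheta$ the shift on $\mathcal A^{\mathbb N}$. Invariant measures are probability measures and carry the weak* topology. The entropy $h(\theta)$ of a shift-invariant measure is the infimum over $M$ of $1/M$ times the Shannon entropy of its first $M$ symbols. For a function $F$ on $\mathcal A^{\mathbb N}$, put $F_L=\sum_{k<L}F\circ\vartheta^k$. For $\Sigma\subseteq\mathcal A^{\mathbb N}$, let $\Sigma_M$ be its set of initial words of length $M$. We use three known facts.

**Fact 1** ([18]). The function $h$ is affine and upper semicontinuous. Let $\Sigma$ be nonempty and closed with $\vartheta\Sigma\subseteq\Sigma$, and let $F$ depend only on the first $r$ symbols. Then, with $\theta$ ranging over the invariant measures on $\Sigma$,

$$
\lim_{L\to\infty}\frac1L\log\sum_{\mathbf s\in\Sigma_{L+r}}2^{F_L(\mathbf s)}=\max_\theta\Big\{h(\theta)+\int F\,d\theta\Big\}.\tag{2}
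$$

**Fact 2** ([19], [20]). Let $T$ be a continuous map of a compact metric space. Let $f_L$ be continuous functions with $f_{L+M}\le f_L+f_M\circ T^L$. If $\lim_L L^{-1}\int f_L\,d\nu<0$ for every invariant $\nu$, then $f_L<0$ everywhere for all large $L$.

Two Euclidean norms $P,P'$ on a finite-dimensional space can be written as $P^2=\sum_i e_i^2$ and $P'^2=\sum_i4^{\beta_i}e_i^2$, where the $e_i$ form a basis of linear functionals. Put $\operatorname{dist}(P,P')=(\sum_i\beta_i^2)^{1/2}$. The two norms differ by a factor of at most $2^{\operatorname{dist}(P,P')}$.

**Fact 3** ([21, Ch. II.10]). This distance is a CAT(0) metric, and $P(\theta)^2=\sum_i4^{\theta\beta_i}e_i^2$ defines the geodesic from $P$ to $P'$. In particular, for every Euclidean norm $Q$ and every $\theta\in[0,1]$,

$$
\operatorname{dist}(Q,P(\theta))^2\le(1-\theta)\operatorname{dist}(Q,P)^2+\theta\operatorname{dist}(Q,P')^2-\theta(1-\theta)\operatorname{dist}(P,P')^2.\tag{3}
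$$

## III. Problem Formulation

### A. The Tracking Problem

The plant and the reference system are

$$
\dot x_{\rm p}=f(x_{\rm p},u),\qquad \dot x_{\rm r}=f(x_{\rm r},u_{\rm f}),\tag{4}
$$

with states in $\mathbb R^n$, inputs in $\mathbb R^m$, and $f\in C^1$. The tracking error is $\eta=x_{\rm p}-x_{\rm r}$. From time $0$, sensor node $j\in\{1,\dots,l\}$ measures

$$
y_{{\rm d},j}=g_j(x_{\rm p})-g_j(x_{\rm r}),\qquad g_j\in C^1.\tag{5}
$$

It may also measure a continuous function $\psi_j(x_{\rm r})$. The case $\psi_j=0$, as in [5], is the one of main interest.

The feedforward input is built from bounded measurable *primitives* $w_a:[0,1)\to\mathbb R^m$, $a\in\mathcal A$, which are distinct in $L^\infty$. A sequence $s\in\mathcal A^{\mathbb N}$ defines $u_{\rm f}(t)=w_{s_k}(t-k)$ on $[k,k+1)$. This includes periodic inputs and quantized zero-order-hold inputs. Remark 1 shows that our objective forces the library to be finite.

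A *reference* is a pair $\omega=(x_{\rm r}(0),s)$. Put $T\omega=(x_{\rm r}(1),\vartheta s)$ and $\pi\omega=s$. The *reference class* $\Omega\subset\mathbb R^n\times\mathcal A^{\mathbb N}$ is a nonempty compact set on which $T$ is defined and which satisfies $T\Omega\subseteq\Omega$. Put $\Sigma=\pi\Omega$. The model and $\Omega$ are known to the designer.

### B. Transmission over the Network

The network connects the sensor nodes, a feedforward node $0$, and the actuator. It starts at time $-t_{\rm lead}$. At time $t$, node $0$ knows the symbols $s_k$ with $k\le t+t_{\rm prev}$.

**Assumption 1.** The network chooses transmission times, starting at $-t_{\rm lead}$, which do not accumulate and are at most $h_{\rm mati}$ apart. At each of them, one node broadcasts a word of $b$ bits. Each receiver misses at most $\aleph$ successive packets, and obtains the others with a delay of at most $h_{\rm mad}<\infty$. All devices share a clock. A packet conveys only its word and its transmission time.

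We do not require $h_{\rm mad}\le h_{\rm mati}$, and there are no acknowledgments. The guaranteed rate is

$$
R=\frac{b}{(\aleph+1)h_{\rm mati}}.\tag{6}
$$

A *scheme* consists of a causal scheduling rule, a coder at each node, and a decoder at the actuator. All are deterministic. A coder uses its own past information and the packets it has received. The decoder produces $u$ from the received packets and the clock.

**Definition 1.** The class $\Omega$ is *locally exponentially trackable* if there are positive constants $t_{\rm lead},t_{\rm prev},K,\alpha,\bar\delta$ with the following property. For every $\delta\in(0,\bar\delta]$, some scheme ensures

$$
|\eta(t)|+|u(t)-u_{\rm f}(t)|\le K\delta\,2^{-\alpha t},\qquad t\ge0,\tag{7}
$$

for all $\omega\in\Omega$, all $|\eta(0)|\le\delta$, and all network behaviors allowed by Assumption 1.

Every half-open window of length $b/R$ contains at least $\aleph+1$ transmission times. A word repeated throughout such a window therefore reaches every receiver. Hence a message of $\ell$ bits can be given a time slot of length $(\ell+c_0)/R$, where $c_0=b+Rh_{\rm mad}$, and everyone knows it when the slot ends. We call $\ell+c_0$ its *cost*.

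A *conversation* is a finite sequence of messages in which the earlier messages determine whether another follows, who sends it, and its length. Its duration is its total cost divided by $R$.

## IV. Development of the Error Model

### A. Linearization and Pressure

Along $\omega$, let $\mathsf A(t)$, $\mathsf B(t)$ and $\mathsf C_j(t)$ be the Jacobians $\partial_xf$, $\partial_uf$ and $Dg_j$. Let $\Phi(t,t')$ be the transition matrix of

$$
\dot z=\mathsf A(t)z+\mathsf B(t)v,\qquad y_j=\mathsf C_j(t)z.\tag{8}
$$

Fix $c\ge1$ with $\|\Phi(t,t')\|\le2^{(c-1)|t-t'|}$ for all $\omega$ and all $t,t'\ge0$.

Suppose that $\eta(0)=\mu z(0)$ and $u=u_{\rm f}+\mu v$. Gronwall's inequality and the uniform continuity of the Jacobians on compact sets give

$$
\eta=\mu z+o(\mu),\qquad y_{{\rm d},j}=\mu y_j+o(\mu)\qquad(\mu\to0).\tag{9}
$$

This is uniform in $\omega$, and on bounded sets of times, initial values $z(0)$ and inputs $v\in L^\infty$.

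Put $\varphi_L(\omega)=\varphi(\Phi(L,0))$. By (1), this sequence is subadditive. For a $T$-invariant measure $\nu$, let

$$
\chi(\nu)=\lim_L\frac1L\int\varphi_L\,d\nu=\inf_L\frac1L\int\varphi_L\,d\nu .
$$

This is the mean sum of the positive Lyapunov exponents. It is affine and upper semicontinuous in $\nu$. Define

$$
\mathcal P=\max_\nu\{h(\pi\nu)+\chi(\nu)\}.\tag{10}
$$

This is a subadditive pressure in the spirit of [22]. Note that only the entropy of the feedforward marginal $\pi\nu$ is counted.

### B. Assumptions on the Error Dynamics

**Assumption 2.** For every $\omega\in\Omega$, system (8) is controllable on $[0,1]$, and observable on $[0,1]$ from $(y_1,\dots,y_l)$.

No single node has to observe the whole error, and the rank observed by a node may vary with $\omega$. The *free response* and the *weighting pattern* of node $j$ are

$$
y_j^0(t)=\mathsf C_j(t)\Phi(t,0)z_0,\qquad H_j(t,t')=\mathsf C_j(t)\Phi(t,t')\mathsf B(t'),\qquad t,t'\ge0.\tag{11}
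$$

Given a probing input $v_{\rm pr}$, the *record* of $(\omega,z_0)$ at node $j$ is the function $(y_j,\psi_j(x_{\rm r}))$ on $[0,1]$ obtained with $z(0)=z_0$ and $v=v_{\rm pr}$.

**Assumption 3** (predictability). There is a bounded measurable $v_{\rm pr}$ on $[0,1]$ such that the following holds for each $j$. Two pairs in $\Omega\times\mathbb R^n$ with the same symbol sequence and the same record at node $j$ have the same $y_j^0$ and the same $H_j$.

Thus a node only has to predict its own response. It need not identify $x_{\rm r}$. By linearity, $v_{\rm pr}$ may be replaced by any nonzero multiple. The next lemma shows that finite precision is enough.

**Lemma 1.** Let Assumption 3 hold. For all $\Lambda,\bar t,\tau_1>0$, there are $r_0\in\mathbb N$ and $\tau_2>0$ with the following property. If two pairs with $|z_0|\le\Lambda$ share their first $r_0$ symbols and have uniformly $\tau_2$-close records at node $j$, then their functions (11) are uniformly $\tau_1$-close for $t,t'\le\bar t$.

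*Proof.* Otherwise, take counterexamples with $r_0\to\infty$ and $\tau_2\to0$, and pass to a convergent subsequence with $j$ fixed. Records and the functions (11) depend continuously on the pair, uniformly on bounded time intervals. The limit contradicts Assumption 3. ∎

### C. Pulse Inputs and Sampled Outputs

By Assumption 2, for each $\omega$ finitely many bounded inputs span the reachable space, and finitely many output samples determine the state. Both properties persist near $\omega$. By compactness, we can therefore fix a bounded matrix function $\Pi$ on $[0,1]$ and finitely many times $t_i\in[0,1]$ such that

$$
\Gamma(\omega)=\int_0^1\Phi(0,t)\mathsf B(t)\Pi(t)\,dt,\qquad O_j(\omega)=\operatorname{col}_i\big(\mathsf C_j(t_i)\Phi(t_i,0)\big)
$$

have the following property. The matrices $\Gamma$ and $\operatorname{col}_jO_j$ are bounded on $\Omega$, and their $n$th singular values are bounded away from zero.

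The *pulse* $v_t$ at an integer time $t$ is the input $\Pi(\cdot-t)v_t$ on $[t,t+1)$. For a horizon $N$, define

$$
G_t=\Phi(0,t)\Gamma(T^t\omega),\qquad
\mathbf O_j=\operatorname{col}_{t=0}^N\big(O_j(T^t\omega)\Phi(t,0)\big),\qquad
W_j=\mathbf O_j\,[\,z_0,G_0,\dots,G_N\,].\tag{12}
$$

Under pulse inputs, $z(t)=\Phi(t,0)\zeta_t$ at integer times, where $\zeta_t=z_0+\sum_{t'<t}G_{t'}v_{t'}$. The matrix $W_j$ has rank at most $n$. Its entries are samples of $y_j^0$ and integrals of $H_j$ against shifts of $\Pi$.

## V. Data-Rate Analysis

### A. Necessary Condition

**Theorem 1.** Let Assumption 1 hold. If $\Omega$ is locally exponentially trackable, then $R\ge\mathcal P$. This remains true if every node knows $\omega$ and $\eta(0)$ in advance.

*Proof.* Let the network transmit with period $h_{\rm mati}$ and deliver only every $(\aleph+1)$th packet, without delay. Fix an integer $M\ge1$. The actuator can produce at most $2^{R(M+t_{\rm lead})+b}$ inputs on $[0,M]$.

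For each $\mathbf s\in\Sigma_M$, let $\omega_{\mathbf s}$ maximize $\varphi_M$ among the references that begin with $\mathbf s$. For small $\delta$, (7) shows that different words require different inputs.

Fix $\omega_{\mathbf s}$. Let $z$ be the difference of two initial errors that lead to the same input on $[0,M]$. Then $|z|\le2\delta$. By (7) and (9), also $|\Phi(M,0)z|\le3K\delta$ for small $\delta$. Since $K\ge1$, the coordinate of $z$ along the $i$th right singular vector of $\Phi(M,0)$ has modulus at most $3K\delta/\max\{1,\sigma_i\}$.

The initial errors served by one input therefore lie in a box of volume $(6K\delta)^n2^{-\varphi_M(\omega_{\mathbf s})}$. These boxes cover the ball of radius $\delta$. With $\kappa>0$ depending only on $K$ and $n$, we obtain

$$
2^{R(M+t_{\rm lead})+b}\ge\kappa\sum_{\mathbf s\in\Sigma_M}2^{\varphi_M(\omega_{\mathbf s})}.
$$

Let $\nu$ be invariant, and let $p_{\mathbf s}$ be the probability of $\mathbf s$ under $\pi\nu$. Jensen's inequality gives

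$$
\log\sum_{\mathbf s}2^{\varphi_M(\omega_{\mathbf s})}\ge\sum_{\mathbf s}p_{\mathbf s}\big(\varphi_M(\omega_{\mathbf s})-\log p_{\mathbf s}\big)\ge M\big(\chi(\nu)+h(\pi\nu)\big).
$$

Letting $M\to\infty$ proves the claim. ∎

*Remark 1.* The same count, with $M=1$ and $\delta\to0$, applies to an arbitrary class of feedforward signals. If the class is trackable as in Definition 1, its signals have only finitely many restrictions to $[0,1)$. A trackable class that is invariant under the unit shift is therefore built from a finite library.

### B. Distributed Feedback Coding

The next proposition is the main step. It shows that the sensors can compute a contracting control at essentially the cost of the volume growth, although none of them knows (8).

**Proposition 1.** Let Assumptions 1 and 2 hold. There is a constant $C_1$ with the following property. For every $\epsilon=1/J$, with $J\ge2$ an integer, and every $L_*$, there are $N\in\mathbb N$, constants $\bar v,\tau>0$, and a conversation as follows.

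Let $\omega\in\Omega$ and $|z_0|\le1$. Suppose that each sensor node $j$ knows only a matrix within distance $\tau$ of $W_j$. Then the messages determine a divisor $L\ge L_*$ of $N$ and pulses $v_t$, $t=0,L,\dots,N-L$, such that $|v_t|\le\bar v$ and $|z(N)|\le1/8$. The cost is at most

$$
\sum_{k<N/L}\varphi_L(T^{kL}\omega)+C_1\epsilon N.\tag{13}
$$

*Proof.* The letter $C$ denotes constants that depend only on the plant, $\Omega$ and the network. Fix an integer $S\ge l\,n\,c^2J^5$. Let $L_0\ge\max\{L_*,J^2\}$ be a sufficiently large multiple of $J$. Put $L_a=J^aL_0$ and $N=L_S$. The tolerance $\tau$ is chosen last. All pulses below are bounded independently of $\tau$.

**Step 1: Choice of the time scale.** By truncating a singular value decomposition, node $j$ obtains a matrix $W_j'$ of rank at most $n$ with $\|W_j'-W_j\|\le2\tau$. Let $\mathcal V_j$ be its range. On stacked vectors $Y=(Y_0,\dots,Y_N)$, define

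$$
\|Y\|_t^2=\sum_{t'=0}^N4^{-c|t-t'|}|Y_{t'}|^2 .
$$

For all $z\in\mathbb R^n$ and $t\in\{0,\dots,N\}$,

$$
C^{-1}|z|^2\le\sum_j\|\mathbf O_j\Phi(0,t)z\|_t^2\le C|z|^2.\tag{14}
$$

The lower bound comes from the term $t'=t$. The upper bound follows from the choice of $c$.

Fix a node, and let $P_t$ be the restriction of $\|\cdot\|_t$ to $\mathcal V_j$. Then $\operatorname{dist}(P_t,P_{t'})\le c\sqrt n\,|t-t'|$. Hence

$$
E_a=\frac1{NL_a}\sum_{k<N/L_a}\operatorname{dist}(P_{kL_a},P_{(k+1)L_a})^2\ \in[0,nc^2].
$$

For $a<S$, put $L=L_a$ and $d=\epsilon L$. Thus $d$ is an integer, $d\ge J$, and $d$ is large when $L_0$ is large. Divide $[0,N]$ into *stretches* of length $JL$, and each stretch into $J$ *blocks* of length $L$. The endpoints of blocks are called *grid times*. The *excess* of the stretch starting at $t_0$ is

$$
X=J\sum_{k<J}\operatorname{dist}(P_{t_0+kL},P_{t_0+(k+1)L})^2-\operatorname{dist}(P_{t_0},P_{t_0+JL})^2 .
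$$

It is nonnegative by the triangle and Cauchy–Schwarz inequalities. The excesses at scale $a$ sum to $JNL(E_a-E_{a+1})$. The stretches with $X>d^2$ therefore have total length at most $J^4N(E_a-E_{a+1})$.

Call a stretch *straight* if $X\le d^2$ for every node. Summed over all nodes and all $a<S$, the preceding bounds total at most $l\,n\,c^2J^4N\le S\epsilon N$. At some scale, the stretches that are not straight thus have total length at most $\epsilon N$.

Each node sends one message, with one bit for every stretch at every scale, stating whether $X\le d^2$. This costs at most $C\epsilon N$. Everyone selects the first suitable scale. From now on, $L$ and $d$ refer to that scale.

We treat the blocks in order. For the block starting at $t$, assume that $|z(t)|\le1$. We find a pulse $v$ for which

$$
z(t+L)=\Phi(t+L,t)\big(z(t)+\Gamma(T^t\omega)v\big)
$$

has norm at most $1/8$.

**Step 2: A procedure of cost $CL$ for any block.** There is a vector $v^*$ in a fixed ball with $z(t)+\Gamma(T^t\omega)v^*=0$. Node $j$ broadcasts the coefficients of the affine map

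$$
v\mapsto O_j(T^{t+L}\omega)\,z(t+L)
$$

with accuracy $2^{-L}$. It can do so for small $\tau$, because they form a block row of $\mathbf O_j[\zeta_t,G_t]$. They are bounded by $C2^{cL}$, so the cost is at most $CL$.

Everyone minimizes the norm of the reported stacked map over the fixed ball, with a common rule for ties. Comparison with $v^*$ and joint observability give $|z(t+L)|\le C2^{-L}\le1/8$. We use this procedure in all stretches that are not straight.

**Step 3: Diagonal coordinates on a straight stretch.** Let the stretch start at $t_0$. Apply (3) to its endpoint norms, with $Q=P_{t_0+kL}$ and $\theta=k/J$. Bound the first two distances on the right by the triangle and Cauchy–Schwarz inequalities. This gives

$$
\operatorname{dist}(P_{t_0+kL},P(\theta))^2\le\theta(1-\theta)X\le d^2/4 .
$$

Consequently, node $j$ knows at most $n$ functionals $e_i$ on $\mathcal V_j$ and slopes $\lambda_i\in[-c,c]$ with the following property. At every grid time $t$ of the stretch, and for every $Y\in\mathcal V_j$, the Euclidean norm of $(2^{\lambda_i(t-t_0)}e_iY)_i$ is within a factor $2^{d/2}$ of $\|Y\|_t$. Extend $e_i$ to all stacked vectors by the $\|\cdot\|_{t_0}$-orthogonal projection onto $\mathcal V_j$. Then $|e_iY|\le|Y|$.

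Index the functionals of all nodes by $i$, and call the corresponding node $j(i)$ the *owner* of row $i$. Let $\Xi_t$ have the rows

$$
2^{\lambda_i(t-t_0)}e_i\,\mathbf O_{j(i)}\Phi(0,t).
$$

Every unit vector $z$ equals $\Gamma(T^t\omega)v$ for some $|v|\le C$. Thus $\mathbf O_j\Phi(0,t)z=\mathbf O_jG_tv$ lies within $C\tau$ of $\mathcal V_j$. For small $\tau$, (14) now gives $C^{-1}2^{-d/2}\le|\Xi_tz|\le C2^{d/2}$. Since $d$ is large,

$$
2^{-d}\le\sigma_n(\Xi_t)\le\sigma_1(\Xi_t)\le2^d\tag{15}
$$

at the grid times. By construction,

$$
\Xi_{t+L}\Phi(t+L,t)=\operatorname{diag}(2^{\lambda_iL})\,\Xi_t.\tag{16}
$$

The nodes do not know $\Xi_t$. However, the rows of $A_t=\Xi_t\Gamma(T^t\omega)$ are $2^{\lambda_i(t-t_0)}e_i\mathbf O_{j(i)}G_t$, and their owners know them up to an error $2^{cN+1}\tau$. Each node announces its number of rows and the integers

$$
k_i=\lceil J\lambda_i^+\rceil+2n+2 .
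$$

For each grid time of the stretch, the nodes then broadcast a matrix $\tilde A_t$ with $\|\tilde A_t-A_t\|\le2^{-(2n+2)d}$. By (15), all this costs at most $Cd$ per block.

Call the block $[t,t+L]$ *regular* if some set $I$ of $n$ rows satisfies

$$
\sigma_n(\tilde A_t^I)\ge2^{-2nd},\qquad\sigma_n(\tilde A_{t+L}^I)\ge2^{-2nd}.
$$

Everyone can test this and select the first such $I$. For that set,

$$
\|(\Xi_t^I)^{-1}\|\le C2^{2nd},\qquad\|(\Xi_{t+L}^I)^{-1}\|\le C2^{2nd}.\tag{17}
$$

We claim that at most $2^{nl}$ blocks of the stretch are not regular. Suppose that $I$ maximizes $|\det\Xi_t^I|$. The Cauchy–Binet formula and (15) give $|\det\Xi_t^I|\ge C^{-1}2^{-nd}$. Hence $\sigma_n(\Xi_t^I)\ge C^{-1}2^{-(2n-1)d}$, and so $\sigma_n(\tilde A_t^I)\ge2^{-2nd}$. A block is therefore regular if one set is maximizing at both of its ends.

By (16), $\log|\det\Xi_t^I|$ is either identically $-\infty$, or an affine function of $t$ plus a term independent of $I$. The grid times at which a given $I$ is maximizing are thus consecutive. A block that is not regular starts at the last such time for some $I$. There are at most $2^{nl}$ sets $I$, which proves the claim. We use Step 2 on these blocks.

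**Step 4: Iterative refinement on a regular block.** Write $A=A_t^I$ and $\tilde A=\tilde A_t^I$. Define the residual

$$
\rho(v)=\Xi_t^I\big(z(t)+\Gamma(T^t\omega)v\big).
$$

Its $i$th entry is $2^{\lambda_i(t-t_0)}e_i\mathbf O_{j(i)}(\zeta_t+G_tv)$. For bounded $v$, the owner can evaluate it with an error that tends to zero with $\tau$.

Put $\ell_k=2^{(1-k)d}$ and start from $v=0$, so that $|\rho_i|\le\ell_0$. In round $k=0,1,\dots$, row $i\in I$ is *active* if $k<k_i$. Assume inductively that the active rows satisfy $|\rho_i|\le\ell_k$. Using $d+2$ bits, the owner of each active row sends a number $\tilde\rho_i\in[-\ell_k,\ell_k]$ with $|\tilde\rho_i-\rho_i|\le\ell_{k+1}/2$. For inactive rows, put $\tilde\rho_i=0$. Everyone updates

$$
v\leftarrow v-\tilde A^\dagger\tilde\rho .
$$

The new residual is $\rho-\tilde\rho+(\tilde A-A)\tilde A^\dagger\tilde\rho$. The last term has norm at most $2^{-2d}\sqrt n\,\ell_k\le\ell_{k+1}/2$. Active rows therefore end the round with $|\rho_i|\le\ell_{k+1}$, and inactive rows change by at most $\ell_{k+1}/2$. Throughout, $|v|\le C2^{(2n+1)d}$.

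Stop when no row is active. Then

$$
|\rho_i|\le2\ell_{k_i}\le2\cdot2^{-\lambda_i^+L-(2n+1)d}.
$$

By (16) and (17), $|z(t+L)|\le C2^{-d}\le1/8$.

Since $k_i\le CJ\le Cd$, the rounds cost

$$
\sum_{i\in I}k_i(d+2+c_0)\le\sum_{i\in I}\lambda_i^+L+Cd .
$$

Moreover, (1) and (15)–(17) give

$$
\sum_{i\in I}\lambda_i^+L=\varphi\big(\Xi_{t+L}^I\Phi(t+L,t)(\Xi_t^I)^{-1}\big)\le\varphi_L(T^t\omega)+Cd .
$$

Finally, Step 2 is used on blocks of total length at most $(1+2^{nl})\epsilon N$. Adding the costs and using $d=\epsilon L$ proves (13). ∎

### C. Sufficient Condition

Reserving separate rates for feedforward and feedback would lead to $\max_\nu h(\pi\nu)+\max_\nu\chi(\nu)$, which can exceed $\mathcal P$. Instead, we give short codewords to the feedforward words that may need much feedback. This requires a bound on the feedback cost in terms of the feedforward sequence alone.

**Lemma 2.** For every $\epsilon>0$, there are integers $r,L_*$ and a function $F$ of the first $r$ symbols such that, for all $L\ge L_*$ and $\omega\in\Omega$,

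$$
\varphi_L(\omega)\le F_L(\pi\omega),\qquad\sum_{\mathbf s\in\Sigma_{L+r}}2^{F_L(\mathbf s)}\le2^{(\mathcal P+2\epsilon)L}.\tag{18}
$$

In particular, $0\le F_L\le(\mathcal P+2\epsilon)L$ on $\Sigma$.

*Proof.* With $\nu$ ranging over the invariant measures, consider

$$
\{(\pi\nu,y):0\le y\le\chi(\nu)\},\qquad\{(\pi\nu,y):\mathcal P+\epsilon-h(\pi\nu)\le y\le\mathcal P+\epsilon\}.
$$

These sets are compact and convex, because $\chi$ and $h$ are bounded, affine and upper semicontinuous. By (10), the second lies strictly above the first over every $\pi\nu$. The Hahn–Banach theorem separates them strictly. The separating functional has a nonzero coefficient of $y$, since both sets have the same projection. After normalization, we obtain a continuous $F$ with

$$
\chi(\nu)<\int F\,d(\pi\nu)<\mathcal P+\epsilon-h(\pi\nu)
$$

for all $\nu$, with a uniform margin. By uniform approximation, we may assume that $F$ depends on finitely many symbols.

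Fact 2, applied to $\varphi_L-F_L\circ\pi$, gives the first inequality in (18). Every invariant measure on $\Sigma$ has the form $\pi\nu$: lift it to $\Omega$ and take a limit point of the time averages of the lift. Hence (2) gives the second inequality. ∎

**Theorem 2.** Let Assumptions 1–3 hold. If $R>\mathcal P$, then $\Omega$ is locally exponentially trackable, whatever the finite value of $h_{\rm mad}$.

*Proof.* Choose $\epsilon=1/J$, $J\ge2$, with $R\ge\mathcal P+(C_1+5)\epsilon$. Take $F,r,L_*$ from Lemma 2, and enlarge $L_*$ so that $\epsilon L_*\ge c_0+1$. Take $N,\bar v,\tau$ from Proposition 1. Scale $v_{\rm pr}$ so that the response of (8) to it, from the zero state and with zero input afterwards, has norm at most $1/16$ on $[0,N+1]$ for every $\omega$.

**Step 1: The scheme.** *Frame* $k$ is the interval $[kN,(k+1)N)$. Its zoom parameter is

$$
\mu_k=2^{2cN+5-k}\delta .
$$

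On frame $k$, the actuator adds two terms to $u_{\rm f}$. The first is $\mu_k$ times the pulses agreed for this frame. The second is $\mu_{k+2}v_{\rm pr}$, placed on the last unit interval of the frame. They do not overlap, because $L\ge2$. Frames $0$ and $1$ have no pulses.

In frame $k\ge1$, the sensors hold the conversation of Proposition 1 to agree on the pulses for frame $k+1$. Node $0$ uses the rest of each frame to send feedforward data. We show that, for small $\delta$,

$$
|\eta(kN)|\le\mu_k/2\qquad\text{for all }k.\tag{19}
$$

**Step 2: Prediction and contraction.** Suppose for now that, at time $kN$, everyone knows the symbols up to index $kN+r_0$. The constant $r_0\ge2N$ is fixed below.

On $[0,2N]$, in units of $\mu_2$, the free linear response has norm at most $1/8$. Each of the two probes adds at most $1/16$. Thus (9) gives (19) for $k=0,1,2$.

Let $k\ge1$, and assume (19) for $k-1$, $k$ and $k+1$. Let $z$ solve (8) from time $kN-1$, with initial value $\eta(kN-1)/\mu_{k+1}$ and input $v=(u-u_{\rm f})/\mu_{k+1}$. By (19) for $k-1$, the pulse bound and (9), this initial value is bounded by a constant $\Lambda$ independent of $k$ and $\delta$. By (9) and (19) for $k+1$, we have $|z((k+1)N)|\le1$.

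Consider the matrix $W_j$ for frame $k+1$, with initial state $z((k+1)N)$. Its entries are samples and integrals of the functions (11) of the pair $(T^{kN-1}\omega,z(kN-1))$, on a horizon $2N+2$. The integrals are taken against shifts of $\Pi$ and against $v$ on $[kN-1,(k+1)N]$. That input is bounded and is known at time $kN$. Hence some fixed accuracy $\tau_1$ in (11) gives accuracy $\tau$ in $W_j$. Take $r_0\ge2N$ and $\tau_2$ from Lemma 1 for $\Lambda$, $\bar t=2N+2$ and $\tau_1$.

On $[kN-1,kN)$, we have $v=v_{\rm pr}$. For small $\delta$, (9) shows that the measurement $(y_{{\rm d},j}/\mu_{k+1},\psi_j(x_{\rm r}))$ is within $\tau_2/2$ of the true record. Node $j$ selects any pair in $\Omega\times\{|z_0|\le\Lambda\}$ that has the correct first $r_0$ symbols and whose record is within $\tau_2/2$ of this measurement. By Lemma 1, that pair yields $W_j$ with accuracy $\tau$.

Proposition 1 now applies. Including the probe at the end of frame $k+1$, we get $|z((k+2)N)|\le1/8+1/16$. By (9),

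$$
|\eta((k+2)N)|\le\mu_{k+1}/4=\mu_{k+2}/2 .
$$

The required smallness of $\delta$ is independent of $k$.

By (13) and (18), the conversation costs at most $F_N(\vartheta^{(k+1)N}s)+C_1\epsilon N$. It therefore fits in frame $k$, and leaves node $0$ a message of at least

$$
(\mathcal P+4\epsilon)N-F_N(\vartheta^{(k+1)N}s)\ >0\tag{20}
$$

bits. This bound also holds for frame $0$, which has no conversation.

**Step 3: Transmission of the feedforward input.** Let $M\ge r_0$ be a multiple of $N$. By (18) and Kraft's inequality, $\Sigma_{M+r}$ has a prefix code in which the word $\mathbf s$ has length at most $(\mathcal P+3\epsilon)M-F_M(\mathbf s)$. Let *codeword $i$* encode the word that starts at index $iM$.

Fix an integer $Q\ge2+2R/\epsilon$. Codewords $0,\dots,Q-1$ are sent before time $0$. For $i\ge0$, codeword $i+Q$ joins a first-in first-out queue at time $iM$. Node $0$ fills its messages from this queue and pads them with zeros when it is empty. The receivers recognize the padding, since they know the release times and the code is prefix-free. Finite values of $t_{\rm lead}$ and $t_{\rm prev}$, independent of $\delta$, suffice.

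We claim that, if (20) holds for all frames before time $iM$, then codewords $0,\dots,i+1$ have arrived by that time. Let $a\le i$ be the largest integer such that all codewords with index below $a+Q$ have arrived by time $aM$. The value $a=0$ qualifies. If $a+Q>i+1$, we are done.

Otherwise, $i-a\ge Q-1$. By the maximality of $a$, no padding is sent between $aM$ and $iM$. By (20), the number of bits delivered in this period is at least

$$
(\mathcal P+4\epsilon)(i-a)M-F_{(i-a)M}(\vartheta^{aM+N}s).
$$

The total length of codewords $a,\dots,i+1$ is at most

$$
(\mathcal P+3\epsilon)(i-a+2)M-F_{(i-a+2)M}(\vartheta^{aM}s).
$$

The first quantity is at least the second, because $F_N\ge0$ on $\Sigma$ and $\epsilon(i-a)\ge2R$. This proves the claim.

At time $kN$, everyone therefore knows the symbols up to index $kN+M$. This conclusion uses (20) only for earlier frames, so Steps 2 and 3 form one induction on $k$.

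Finally, (9), (19) and the pulse bound show that $|\eta|+|u-u_{\rm f}|$ is at most a fixed multiple of $\mu_k$ on frame $k$. This is (7) with $\alpha=1/N$. ∎

*Remark 2.* Under Assumptions 1–3, Theorems 1 and 2 show that the supremal MATI is exactly $b/((\aleph+1)\mathcal P)$, read as $\infty$ if $\mathcal P=0$. The MAD affects the constants in Definition 1, but not this value. The schedule above is dynamic. If $\aleph=0$ and Round-Robin scheduling is imposed, every node transmits in each window of length $(l+1)h_{\rm mati}$. The same proof then works for $R>(l+1)\mathcal P$.

The scheme also tolerates small disturbances at the same rate.

**Corollary 1.** Let the assumptions of Theorem 2 hold. Add disturbances with a known bound $\bar w$ to the plant equation and to the measurements (5). There is a constant $K'$ such that, for all sufficiently small $\delta$ and $\bar w$, some scheme ensures

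$$
|\eta(t)|+|u(t)-u_{\rm f}(t)|\le K'(\delta2^{-\alpha t}+\bar w)\qquad\text{whenever }|\eta(0)|\le\delta .
$$

*Proof.* The induction uses only three properties of the zoom parameters. They satisfy $\mu_2\ge2^{2cN+3}\delta$, they satisfy $1/2\le\mu_{k+1}/\mu_k\le1$, and the normalized errors in (9) stay below a fixed tolerance. The disturbances add at most a fixed multiple of $\bar w/\mu_k$ to these errors. Replace $\mu_k$ by $\max\{\mu_k,K''\bar w\}$, with $K''$ sufficiently large. ∎

## VI. On the Predictability Assumption

### A. Sufficient Conditions

**Proposition 2.** Assumption 3 holds in each of the following cases.

1. The maps $f$ and $g_j$ are real analytic, and the only feedforward input is an analytic $1$-periodic function, possibly constant. Here $\psi_j=0$ is allowed.
2. There is one sensor node, $\psi_1(x_{\rm r})=x_{\rm r}$, and Assumption 2 holds. Here the library is arbitrary.

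*Proof.* In case 2, take $v_{\rm pr}=0$. The record and the symbols determine $\omega$, and observability then determines $z_0$.

In case 1, divide $[0,1]$ into $m$ intervals. On the $i$th interval, let the $i$th component of $v_{\rm pr}$ switch between $1$ and $-1$ at infinitely many isolated times, and let the other components vanish.

Take two pairs with the same record at node $j$, and mark the objects of the second pair with a bar. Let $\mathsf c(t)$ be any row of $[\mathsf C_j(t)\Phi(t,0),\,-\bar{\mathsf C}_j(t)\bar\Phi(t,0)]$. Let $\mathsf b(t)$ be the stack of $\Phi(0,t)\mathsf B(t)$ and $\bar\Phi(0,t)\bar{\mathsf B}(t)$. Both functions are analytic. Equality of the records gives

$$
\mathsf c\,\xi=0\ \text{ on }[0,1],\qquad\text{where}\quad\dot\xi=\mathsf b\,v_{\rm pr},\quad\xi(0)=(z_0,\bar z_0).
$$

Suppose that $\mathsf c(t)\mathsf b_i(t')$ is not identically zero for some column $\mathsf b_i$. By Taylor expansion in $t$ about $t'$, there is a least $k\ge0$ with $\mathsf c^{(k)}(t)\mathsf b_i(t)\not\equiv0$. On the $i$th interval, differentiating $\mathsf c\xi=0$ repeatedly gives $\mathsf c^{(k)}\xi=0$. One more differentiation gives

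$$
\mathsf c^{(k+1)}\xi+\mathsf c^{(k)}\mathsf b_i\,v_{{\rm pr},i}=0\qquad\text{almost everywhere}.
$$

The function $\mathsf c^{(k)}\mathsf b_i$ has finitely many zeros in $[0,1]$. Away from them, $v_{{\rm pr},i}$ thus agrees almost everywhere with a continuous function. This contradicts its infinitely many jumps.

Hence $\mathsf c(t)\mathsf b(t')\equiv0$, so the weighting patterns agree. It follows that $\mathsf c(t)\xi(0)=0$ on $[0,1]$, and by analyticity for all $t\ge0$. The free responses therefore agree as well. ∎

**Corollary 2.** Let Assumptions 1 and 2 hold, let the data be as in case 1, and let the nodes measure only the errors (5). Local exponential tracking is possible when $R$ exceeds

$$
\mathcal P=\lim_{L\to\infty}\frac1L\max_{\omega\in\Omega}\varphi_L(\omega),
$$

and impossible when $R$ is smaller.

*Proof.* The feedforward entropy is zero, so $\mathcal P=\max_\nu\chi(\nu)$. The limit exists by subadditivity and is at least this maximum. Fact 2, applied to $\varphi_L-(\mathcal P+\epsilon)L$, gives the reverse inequality. Now use Proposition 2 and Theorems 1 and 2. ∎

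*Remark 3.* This limit is the singular-value expression for restoration entropy [12], [13]. The existing methods for estimating that expression therefore apply to controlled synchronization from distributed error measurements.

### B. A Smooth Counterexample

The next example hides the sign of the input gain in a chaotic reference. An unknown sign was used in [23] to rule out finite-rate stabilization under arbitrarily fast switching.

**Theorem 3.** There are a $C^\infty$ planar plant, a smooth $1$-periodic feedforward input and a reference class with the following properties. One node measures the whole error $\eta$ and nothing else, Assumption 2 holds, and $\mathcal P=4/\ln2$. Nevertheless, if $h_{\rm mad}>1/4$, the class is not locally exponentially trackable at any rate.

*Proof.* Let $I_k=[k,k+1/4]$. Let $\gamma$ be smooth, with $\gamma(u)=0$ for $u\le0$ and $\gamma'(u)>0$ for $u>0$. Choose a smooth $1$-periodic $u_{\rm f}$ that equals $-1$ outside the intervals $I_k$ and has $u_{\rm f}(1/8)>0$. Define

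$$
\beta=\frac18\int_{I_0}\gamma(u_{\rm f}(t'))\,dt',\qquad p(t)=\frac18\int_{I_0}e^{-4|t-t'|}\gamma(u_{\rm f}(t'))\,dt'.
$$

Then $\ddot p=16p-\gamma(u_{\rm f})\mathbf 1_{I_0}$. For signs $\varsigma\in\{-1,1\}^{\mathbb Z}$, put $q_{\rm r}(t)=\sum_k\varsigma_kp(t-k)$. On $I_k$,

$$
\varsigma_kq_{\rm r}\ge\beta\Big(e^{-1}-\frac{2e}{e^4-1}\Big)>\frac\beta4 .
$$

Choose a smooth function $\mathrm{sg}$ with $\mathrm{sg}(q)=\operatorname{sign}q$ for $|q|\ge\beta/8$. Every $q_{\rm r}$ solves

$$
\ddot q=16q-\mathrm{sg}(q)\,\gamma(u)
$$

with $u=u_{\rm f}$. The initial states $(q_{\rm r}(0),\dot q_{\rm r}(0))$ form a compact invariant class. On $[k,k+1]$, the linearization is $\ddot z=16z-\varsigma_k\gamma'(u_{\rm f})v$. This gives Assumption 2 and the value of $\mathcal P$.

Suppose that (7) holds with $K\delta<\min\{1,\beta/8\}$. Then $u<0$ outside the intervals $I_k$. The difference $\tilde q=q-q_{\rm r}$ satisfies

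$$
\ddot{\tilde q}=16\tilde q-\varsigma_k\big(\gamma(u)-\gamma(u_{\rm f})\big)\qquad\text{on }[k,k+1],
$$

and the last term vanishes outside $I_k$.

Fix the transmission times, let no packet be lost, and let every delay equal $h_{\rm mad}$. Fix an initial error for which $y=\dot{\tilde q}+4\tilde q$ is nonzero. The input on $I_k$ uses only packets sent before time $k$. By induction, both $\eta$ on $[0,k]$ and $u$ on $I_k$ depend only on $\varsigma_0,\dots,\varsigma_{k-1}$. Hence

$$
y(k+1)=e^4y(k)+\varsigma_kD_k,
$$

where $y(k)$ and $D_k$ do not depend on $\varsigma_k$. The signs can therefore be chosen successively so that $|y(k+1)|\ge e^4|y(k)|$. This contradicts (7). ∎

*Remark 4.* If the sensor in Theorem 3 also measures $x_{\rm r}$, then Proposition 2 and Theorem 2 give tracking for every $R>4/\ln2$ and every finite delay bound. Measuring the reference can thus be indispensable for a smooth plant, although it does not lower the threshold in Corollary 2.

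## VII. Illustrative Examples

*Example 1.* Consider the manipulator of [5],

$$
\ddot q=-m_0\cos q+2u,\qquad m_0=4.905,\qquad u_{\rm f}=2\cos5t .
$$

Take any compact reference class, with the period of $u_{\rm f}$ as the time unit of Section III. Let one node measure only $q-q_{\rm r}$. The linearization $\ddot z=m_0\sin(q_{\rm r})z+2v$ is controllable and observable. For $v=0$,

$$
\frac{d}{dt}(m_0z^2+\dot z^2)\le2\sqrt{m_0}\,(m_0z^2+\dot z^2).
$$

Hence $\mathcal P\le\sqrt{m_0}/\ln2<3.2$ bit/s. By Corollary 2, one bit every $0.31$ s, without dropouts, gives local exponential tracking for any finite delay bound. For comparison, [5] reports $h_{\rm mati}\approx0.025$ s and $h_{\rm mad}\approx0.004$ s. Those figures concern a fixed emulated controller and are not restricted to small errors.

Theorem 2 also covers this manipulator with any finite library of nonzero constant inputs. Indeed, the proof of Proposition 2, restricted to $[0,1]$, shows that equal records give equal weighting patterns and free responses there. Hence $\sin q_{\rm r}=\sin\bar q_{\rm r}$ on $[0,1]$. By analyticity, either $\bar q_{\rm r}\equiv q_{\rm r}$ or $\bar q_{\rm r}\equiv\pi-q_{\rm r}$, modulo $2\pi$. In the second case, adding the two reference equations gives $u_{\rm f}=0$, which is excluded. In the first case, the linearizations and the initial errors coincide. Assumption 3 follows.

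*Example 2.* Let $\dot x=u_1x+u_2$ and $x_{\rm r}=0$, with $\eta$ measured. Allow all sequences of the constant primitives $(\beta_a,0)$, where the $\beta_a\ge0$ are distinct. Assumptions 2 and 3 hold, and (2) gives

$$
\mathcal P=\log\sum_ae^{\beta_a}.
$$

For $\beta_a\in\{0,1\}$, this is about $1.89$ bits per unit time. Adding the worst-case feedforward rate to the worst-case feedback rate gives $1+\log e\approx2.44$. The joint maximization in (10) can therefore give a strictly smaller threshold.

## VIII. Conclusions

The pressure (10) is a lower bound on the bit rate for local exponential tracking. It is the exact threshold on a broadcast network with bounded feedforward preview, provided that the error dynamics is controllable, jointly observable and predictable. Predictability is automatic for analytic plants with an analytic periodic feedforward input. Without it, tracking can be impossible at every rate.

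The critical case $R=\mathcal P$ is not decided here. The construction also gives no practical bound on the overshoot, the admissible initial error or the noise tolerance. Quantitative bounds of this kind, and the exact threshold under a prescribed Round-Robin schedule, are left for future work.
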